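# Exact Combinatorial Discrete Choice in Almost Linear Time with Dense Interactions and Smooth Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent chooses a subset of $n$ alternatives. Each alternative has a bounded mean utility and an i.i.d. shock, and each pair has an interaction of either sign and of size at most $K/n$. An individual who values friends in common faces this problem in the network model of Ridder and Sheng. We show that for every fixed $K$ and $\eta>0$, the exact optimum can be found in $O(n^{2+\eta})$ operations with probability tending to one. The constant depends on $K$, but the exponent does not. We need no finite set of types, no sign restriction, and no unique solution of a limiting problem. We do need the shock density to be positive and infinitely differentiable, with a bounded second derivative of its logarithm. Logistic and normal shocks qualify. Smoothness is essential: under the randomized Exponential Time Hypothesis, Laplace shocks force an exponent of order at least $K^2/\log K$, and so do suitable densities with any given finite number of derivatives.

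**Keywords:** combinatorial discrete choice, network formation, Legendre transform, logit, probit, computational complexity

## 1 Introduction

Many economic decisions select a portfolio. Consumers buy bundles (Gentzkow, 2007), chains open stores (Jia, 2008), and firms choose where to source and sell (Antràs, Fort, and Tintelnot, 2017; Morales, Sheu, and Zahler, 2019). When alternatives interact, simulating one such decision means maximizing over $2^n$ portfolios.

Exact methods rely on special structure. If all pairs are complements, a quadratic utility can be maximized by a minimum cut (Picard and Ratliff, 1975). Jia (2008) and Arkolakis, Eckert, and Shi (2023) use monotonicity to discard portfolios. Castro-Vincenzi, Liu, Morales, and Sabal (2026) allow some pairs to be complements and others substitutes. We know of no polynomial time guarantee for these elimination methods when the signs are mixed. Convex quadratic utilities of fixed rank can be maximized in polynomial time, with an exponent that grows with the rank (Allemand, Fukuda, Liebling, and Steiner, 2001).

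Ridder and Sheng (2020) meet the problem in network formation, where the alternatives are links and the interactions come from friends in common. Following a suggestion of Terence Tao, they use a Legendre transform to replace the portfolio by an auxiliary vector with one coordinate for each of $T$ types. Two difficulties remain. The reduction requires finitely many types. Moreover, the auxiliary problem is not concave and must be solved globally. Enumerating the number of links to each type takes on the order of $n^T$ steps, and their application has $T=36$.

This paper removes both difficulties for logistic and normal shocks, the two distributions that they use. We keep their normalization, under which pairwise interactions are at most $K/n$, and let the interaction matrix be otherwise arbitrary. For bounded mean utilities and every fixed $K$, we find the exact optimum with probability tending to one in $O(n^{2+\eta})$ operations. This is almost linear in the number of entries of the matrix. With a fixed number of types, $O(n^{1+\eta})$ operations suffice, however large that number is.

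The shape of the shock density matters. The Laplace density is positive and log-concave and has exponential tails, like the logistic. Yet with Laplace shocks, no algorithm has an exponent that stays bounded in $K$, unless the randomized Exponential Time Hypothesis fails. No finite order of differentiability restores the result.

The main obstacle is that the limiting utility may be flat in many directions. The optimum is then located by sampling noise, which is much smaller than the error of a grid approximation. We prove two estimates with matching exponents. On a region where about $m$ choices change, the objective is a polynomial in the auxiliary vector up to an error of about $m^{3/2}/n$. Conversely, every portfolio that differs from the optimum in $m$ choices loses at least about $m^{3/2}/n$. Polynomial interpolation on a slightly finer scale therefore shows where to look next.

Our result is a smoothed analysis in which only the linear terms are random. Without shocks, dense problems admit additive approximation schemes (Arora, Karger, and Karpinski, 1999; Frieze and Kannan, 1999), and we use tools from both papers. Beier and Vöcking (2006) obtain exact optima for perturbed problems that have pseudopolynomial algorithms. Angel, Bubeck, Peres, and Wei (2017) obtain local optima of max-cut when all interactions are perturbed. These two analyses allow arbitrary bounded densities. Our lower bound shows that a bound on the density is not enough for an exponent independent of $K$.

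Section 2 sets out the model. Section 3 gives the algorithm and the main theorem, and Section 4 states the two estimates behind it. Section 5 treats densities with finitely many derivatives, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

**Utility.** A portfolio is a vector $g\in\{0,1\}^n$. Its utility is

$$
U(g)=\sum_j g_j(u_j-\epsilon_j)+\frac12 g'Ag+n\,\varphi\Big(\frac1n\sum_j g_ja_j\Big). \tag{2.1}
$$

The last term allows nonlinear returns to a fixed number of aggregates, and may be zero.

**Assumption 1.** For some $K\ge1$: (i) $|u_j|\le K$ for all $j$. (ii) $A$ is symmetric and $|A_{jk}|\le K/n$ for all $j,k$. (iii) $a_j\in[-1,1]^q$, and $\varphi:\mathbb R^q\to\mathbb R$ is infinitely differentiable and does not depend on $n$.

Without shocks, maximizing (2.1) is NP-hard, since max-cut divided by $n$ satisfies Assumption 1 with $K=2$.

**Shocks.** The agent observes $\epsilon$ before choosing. The other terms in (2.1) are deterministic.

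**Assumption 2.** The $\epsilon_j$ are i.i.d. with cdf $F$ and a positive, infinitely differentiable density $f$. For some $L\ge1$, $f\le L$ and $|(\log f)''|\le L$.

Logistic, normal, and Student distributions satisfy this assumption. Ties have probability zero, so there is a unique maximizer $g^*$. We write $z_j(g)$ for the change in $U$ when $g_j$ goes from 0 to 1 with the other choices fixed. A portfolio is *locally optimal* if $g=1\{z(g)\ge0\}$, coordinate by coordinate. The number of choices in which two portfolios differ is $d(g,\tilde g)$.

**Computation.** An operation is an arithmetic operation, a comparison, or an evaluation of $\varphi$ or $\nabla\varphi$. Remark 5.1 discusses finite precision.

**Example 2.1 (Friends in common).** In Ridder and Sheng (2020), an individual with $n$ potential partners maximizes a multiple of (2.1). Here $\varphi=0$, $A_{jj}=0$, and $A_{jk}=\mathbb E[v_{i,jk}\mid X]/(n-1)$. Assumption 1 holds whenever the expected incremental utilities are bounded. Characteristics may be continuous, and beliefs need not be symmetric.

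**Example 2.2 (Sourcing).** A firm pays a random fixed cost for each supplier, and its variable profit is $n(1+n^{-1}\sum_j g_ja_j)^{\alpha}$ with $a_j\in[0,1]$. Only the values of $\varphi$ on $[0,1]$ matter, so (2.1) covers every $\alpha$. The matrix $A$ adds synergies between some suppliers and overlap between others.

## 3 Optimal Choices

We first construct approximate types. The remainder will be kept throughout, so this step introduces no error.

**Lemma 3.1.** *Suppose that Assumption 1 holds, and let $\delta>0$. There is $T=T(K,\delta)$ such that $O(n^2)$ operations produce type indicators $Z_j\in\{0,1\}^T$ and a symmetric matrix $V$ with entries in $[-K,K]$ for which*

$$
B_{jk}=A_{jk}-Z_j'VZ_k/n
$$

*satisfies $|B_{jk}|\le 2K/n$ and has operator norm $\|B\|\le\delta$.*

*Proof.* See Appendix A.1. ∎

Fix $\delta=1/(144L^2(4K+2))$. Let $r=T+q$, and let $b$ be the $n\times r$ matrix with rows $(Z_j',a_j')$. Define

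$$
s(g)=b'g/n,\qquad \chi(s_1,s_2)=\tfrac12s_1'Vs_1+\varphi(s_2),
$$

and, for $\omega\in\mathbb R^r$,

$$
U_\omega(g)=(u+b\omega-\epsilon)'g+\tfrac12g'Bg,\qquad W(\omega)=\max_gU_\omega(g).
$$

The function $W$ is a Legendre transform in which $\omega$ prices the aggregates $s$. For every $\omega$,

$$
U(g)=U_\omega(g)+n\big[\chi(s(g))-\omega's(g)\big]. \tag{3.1}
$$

Starting from $g=0$, apply the threshold rule

$$
g\leftarrow 1\{u+b\omega+Bg\ge\epsilon\} \tag{3.2}
$$

$\lceil\log_2n\rceil$ times, and call the result $G(\omega)$. We search over $\omega$ using the objective

$$
\Pi(\omega)=U(G(\omega)).
$$

The target is $\omega^*=\nabla\chi(s(g^*))$. Once it has been located, a few choices may still be wrong, and the next lemma corrects them. Let $\ell=(\log n)^2$.

**Lemma 3.2.** *Suppose that Assumptions 1–2 hold, and fix $C_1,\gamma>0$. There is a procedure that turns a portfolio $g$ into a list of at most $n^{\gamma+o(1)}$ portfolios. It uses at most $n^{\gamma+o(1)}$ evaluations of $z(\cdot)$ and $n^{1+\gamma+o(1)}$ other operations. With probability $1-O(n^{-c})$ for some $c>0$, the list contains $g^*$ for every $g$ with $d(g,g^*)\le C_1\ell$.*

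*Proof.* See Appendix A.1. ∎

Write $|\cdot|$ for the sup norm, and let the constant $\rho_0\ge1$ bound $|\nabla\chi(s(g))|$ over all $g$.

**Algorithm 1.** Given $\eta\in(0,1)$, set $\gamma=\eta/(r+2)$, $R=\lceil n^\gamma\rceil$, and $k=\lceil1/\gamma\rceil$. Begin with the cube in $\mathbb R^r$ that has center 0 and radius $\rho=\rho_0$.

1. Split the cube into $R^r$ congruent cells. On each cell, evaluate $\Pi$ on a regular grid with $k+1$ points per axis, and form the interpolating polynomial.
2. Find a point $\hat\omega$ that maximizes these polynomials over their cells to within $1/n$. Move the center of the cube to $\nabla\chi(s(G(\hat\omega)))$, and halve $\rho$.
3. Repeat Steps 1–2 until $n\rho<R$.
4. For each $\omega$ in a grid of mesh $1/n$ in the last cube, apply Lemma 3.2 to $G(\omega)$. Return the listed portfolio with the highest utility.

Steps 1–2 resemble the interpolation methods of derivative-free optimization (Conn, Scheinberg, and Vicente, 2009). Here the objective is a random step function, and we need its exact global maximum.

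**Theorem 3.1.** *Suppose that Assumptions 1–2 hold, and let $\eta\in(0,1)$. There are constants $C,c>0$, depending only on $(K,\varphi,f,\eta)$, such that Algorithm 1 uses at most $Cn^{2+\eta}$ operations and returns $g^*$ with probability at least $1-Cn^{-c}$.*

*If $A$ is given in the form $A_{jk}=Z_j'VZ_k/n$ with $T$ types, then $Cn^{1+\eta}$ operations suffice. In that case the constants also depend on $T$.*

*Proof.* See Appendix A.1. ∎

**Remark 3.1.** We do not use the maximin representation in Theorem 3.1 of Ridder and Sheng (2020), because it can fail when $V$ has a negative eigenvalue. Take two potential partners, one type, and $V=-1$. Denote their terms $U_{ij}-\epsilon_{ij}$ by $x_1,x_2$, and suppose that $x_2<0<x_1<1/2$. The expected utility $\frac12\sum_jg_jx_j-\frac14(g_1+g_2)^2$ is then maximized by forming no link. Their auxiliary objective $\frac12\sum_j[x_j-2\omega]_++\omega^2$ is minimized at the kink $\omega=x_1/2$, where their rule forms the first link. This event has positive probability.

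## 4 Asymptotic Analysis

All cubes in Algorithm 1 lie in $\Omega=[-2\rho_0,2\rho_0]^r$. For $\omega\in\Omega$, the population counterpart of (3.2) is

$$
y(\omega)=u+b\omega+Bp(\omega),\qquad p_j(\omega)=F(y_j(\omega)). \tag{4.1}
$$

This system has a unique solution because $\delta L<1$. Let $\bar s(\omega)=b'p(\omega)/n$.

A Taylor expansion gives, uniformly over coordinates and portfolios,

$$
z(g)=u+b\nabla\chi(s(g))+Bg-\epsilon+O(1/n). \tag{4.2}
$$

The same formula holds for the marginal utilities of $U_\omega$, with $\omega$ in place of $\nabla\chi(s(g))$. Let $C_0/n$ bound both remainders.

Call $g$ an *$\omega$-response* if it is the last term of a sequence of portfolios $g^0,\dots,g^I$, with $I=\lceil\log_2n\rceil$, such that

$$
g^{i+1}=1\{u+b\omega+Bg^i+\nu^i\ge\epsilon\},\qquad|\nu^i|\le C_0/n.
$$

Thus $G(\omega)$ is an $\omega$-response. Constant sequences show that every maximizer of $U_\omega$ is an $\omega$-response and that $g^*$ is an $\omega^*$-response. (We enlarge $C_0$ by one so that $\nu^i$ can also break ties.)

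**Proposition 4.1 (Fluctuations).** *Suppose that Assumptions 1–2 hold. For each order, the derivatives of $\bar s$ are bounded on $\Omega$ uniformly in $n$. With probability at least $1-Ce^{-c\ell}$, the following hold for all $\omega,\tilde\omega\in\Omega$, every $\omega$-response $g$, and every $\tilde\omega$-response $\tilde g$:*

*(i) $d(g,\tilde g)\le C(n|\omega-\tilde\omega|+\ell)$;*

*(ii) $n\,|s(g)-s(\tilde g)-\bar s(\omega)+\bar s(\tilde\omega)|\le C\big(\sqrt{\ell n|\omega-\tilde\omega|}+\ell\big)$;*

*(iii) $U_\omega(g)\ge W(\omega)-C\ell^2/n$.*

*Proof.* See Appendix A.2. ∎

Part (ii) is the bound one would expect for independent choices. It holds down to distances of order $1/n$, even though the thresholds in (3.2) depend on all the shocks and can fluctuate by order $n^{-1/2}$. Integrating it over a distance $m/n$ gives the error $m^{3/2}/n$ described in the introduction.

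**Proposition 4.2 (Loss from mistakes).** *Suppose that Assumptions 1–2 hold, and let $0<\theta\le1/2$. With probability at least $1-C\theta\ell-Ce^{-c\ell}$,*

$$
U(g^*)-U(g)\ge c\,\theta\,\frac{d(g,g^*)^{3/2}}{n}\qquad\text{for all $g$ with }d(g,g^*)\ge C\ell.
$$

*Proof.* See Appendix A.2. ∎

Proposition 4.2 assumes no curvature of the limiting utility. The shocks alone create the loss.

## 5 Shocks with Finitely Many Derivatives

The randomized Exponential Time Hypothesis asserts that, for some $c>0$, no randomized algorithm with bounded error decides 3-SAT on $N$ variables in time $O(2^{cN})$. In this section time is measured in bit operations, and inputs are rounded to multiples of $n^{-5}$.

**Theorem 5.1.** *Assume the randomized Exponential Time Hypothesis, and let the shocks be i.i.d. Laplace. There is $c>0$ such that, for every sufficiently large $K$, no randomized algorithm with running time $O(n^{cK^2/\log K})$ returns $g^*$ with probability at least $2/3$ on every problem satisfying Assumption 1. This holds even if $\varphi=0$ and $A$ has $O(K^2)$ types.*

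*For every integer $m\ge2$, the same conclusion holds for some positive density that has $m$ continuous derivatives and bounded $(\log f)''$. The constants then depend on $m$.*

*Proof.* See Appendix A.3. ∎

A singularity in $f$ lets fine patterns in the mean utilities survive the noise. These patterns can encode a hard search problem along the flat directions of the limiting utility. An infinitely differentiable density erases them.

**Remark 5.1.** For $\varphi=0$, Theorem 3.1 also holds in this model of computation. The numbers in Algorithm 1 then have $O(\log n)$ bits. Rounding changes marginal utilities by $O(n^{-4})$ and utilities by $O(n^{-3})$, which the error terms in the proofs absorb. For the final comparison, note that the best utility with $g_j=1$ minus the best with $g_j=0$ has a density bounded by $L$. A union bound over $j$ shows that $g^*$ beats every other portfolio by $n^{-2}$ with probability $1-O(1/n)$.

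## 6 Conclusion

With bounded mean utilities, interactions of order $1/n$, and logistic or normal shocks, the best of $2^n$ portfolios can be found with high probability in almost linear time. For any given beliefs, this solves the individual's problem in the model of Ridder and Sheng without discretizing characteristics. The shock distribution, often chosen for convenience, determines whether such a guarantee is possible.

The result has limits. Its constants are very large, so Algorithm 1 establishes a complexity bound and would need further work to be practical. It does not certify its output. Its error probability $O(n^{-c})$ makes simulated choice probabilities asymptotically unbiased, but does not give the $o(1/n)$ bias needed for inference at rate $n$. Whether an arbitrarily small polynomial error probability is compatible with an exponent independent of $K$ remains open.

## A Appendix

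**Notation.** Positive constants $C,c$ may change from line to line. They depend only on the fixed parameters of the statement being proved. We take $n$ large and discard null events. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. An event has *overwhelming probability* if it fails with probability at most $Ce^{-c\ell}$. An intersection of polynomially many such events is again such an event. We write $h(g)=z(g)+\epsilon$, which is deterministic and has bounded coordinates.

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** We use the algorithm of Fox, Lovász, and Zhao (2019) for the regularity lemma of Frieze and Kannan (1999). For fixed $\iota>0$, it takes a graph with adjacency matrix $E$ and finds a partition into a bounded number of parts, deterministically and in time $O(n^2)$. The matrix $\bar E$ of block averages satisfies $|x'(E-\bar E)\tilde x|\le\iota n^2$ for all $x,\tilde x\in[-1,1]^n$.

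For $1\le i\le J$, let $E_i$ join $j\ne k$ when $nA_{jk}\ge-K+2Ki/J$. Off the diagonal, $nA$ is entrywise within $2K/J$ of $-K+(2K/J)\sum_iE_i$. Replace each $E_i$ by $\bar E_i$. The resulting matrix has entries in $[-K,K]$ and is constant on the blocks of the common refinement. This defines $Z_j$ and $V$; we add empty types so that $T$ is fixed.

Now $|x'B\tilde x|\le\iota_1n$ on $[-1,1]^n$, where $\iota_1=2K(1/J+\iota+1/n)$. Writing $B_j$ for the $j$th column,

$$
\|B\|^4\le\operatorname{tr}B^4=\sum_{j,k}B_{jk}\,B_j'BB_k\le8K^3\iota_1.
$$

This is at most $\delta^4$ for suitable $J$ and $\iota$. ∎

The next bound is an isolation argument of the kind used by Beier and Vöcking (2006) and Röglin and Teng (2009). Let $N(t)=\#\{j:|z_j(g^*)|\le t\}$.

**Lemma A.1.** *There is $C_2\ge1$ such that, for every $m\ge1$, with probability at least $1-Ce^{-m}$ we have $N(t)\le C_2nt$ for all $t\ge m/n$.*

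*Proof.* Fix a set $J$ of $i$ alternatives and one of the $2^i$ patterns of choices on $J$. The best portfolio with that pattern does not depend on $(\epsilon_j)_{j\in J}$. If it equals $g^*$ and $|z_j(g^*)|\le t$ on $J$, then each of these shocks lies in an interval of length $t$ determined by the shocks outside $J$. Hence

$$
\Pr(N(t)\ge i)\le\binom ni(2Lt)^i\le e^{-i}\qquad\text{for }i\ge2e^2Lnt.
$$

Sum over $t=2^vm/n$, $v\ge0$, and use the monotonicity of $N$. ∎

**Proof of Lemma 3.2.** We repeatedly apply the exhaustive sampling of Arora, Karger, and Karpinski (1999). Work on the event of Lemma A.1 with $m=c_0\log n$, where $c_0$ is chosen below. Changing one choice moves each $z_j$ by at most $K_1/n$, for a constant $K_1\ge1$.

Suppose that $g$ differs from $g^*$ on a set $D$ with $\#D\le M$, where $m\le M\le C_1\ell$. Put

$$
S=\{j:(2g_j-1)z_j(g)\le K_1M/n\}.
$$

For $j\in D$ we have $(2g_j-1)z_j(g^*)\le0$, so $D\subseteq S$. For $j\in S\setminus D$ we have $|z_j(g^*)|\le2K_1M/n$. Therefore $\#S\le C_3M$, where $C_3=1+2K_1C_2$.

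Let $g^{(k)}$ be $g$ with choice $k$ reversed. By the smoothness of $\varphi$,

$$
z_j(g^*)=z_j(g)+\sum_{k\in D}\big[z_j(g^{(k)})-z_j(g)\big]+O(M^2/n^2).
$$

Estimate the sum by $\#D$ times its average over $\lceil C\log M\rceil$ independent draws from $D$, or by zero if $D$ is empty. By Hoeffding's inequality and a union bound, some sample estimates every $z_j(g^*)$, $j\in S$, to within $M/(2C_2n)$. Reset the choices in $S$ according to the signs of these estimates. If $M\ge2C_2m$, the new portfolio has at most $N(M/(2C_2n))\le M/2$ mistakes.

The procedure starts with $M=C_1\ell$. It tries every value of $\#D$ and every sample from $S$, halves $M$, and repeats. It discards any branch with $\#S>C_3M$. When $M<2C_2m$, it lists all completions on $S$. One branch leads to $g^*$.

There are $O(\log\ell)$ levels, and each node has $\exp(O(\log^2\ell))$ children. The number of branches is thus $n^{o(1)}$. Each ends in at most $2^{2C_2C_3m}$ portfolios, which is at most $n^\gamma$ for small $c_0$. ∎

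**Proof of Theorem 3.1.** We use Propositions 4.1 and 4.2, whose proofs do not depend on this theorem. Work on their events, with $\theta=R^{-1/4}$, and on the event of Lemma 3.2. The intersection has probability at least $1-Cn^{-c}$.

We show by induction that the cube always contains $\omega^*$. This is true at the start. Suppose that it is true for the current cube, and let $m=n\rho\ge R$.

*Step 1: approximation on a cell.* Take a cell with center $\omega_c$ and radius $w=\rho/R$. Define

$$
\tilde s(\omega)=s(G(\omega_c))+\bar s(\omega)-\bar s(\omega_c),
$$

$$
\tilde W(\omega)=W(\omega_c)+n\int_0^1\tilde s(\omega_c+t(\omega-\omega_c))'(\omega-\omega_c)\,dt,
$$

and $\tilde\Pi(\omega)=\tilde W(\omega)+n[\chi(\tilde s(\omega))-\omega'\tilde s(\omega)]$. Put $e=(\sqrt{\ell nw}+\ell)/n$, and note that $e\le C\rho$.

By Proposition 4.1(ii), $|s(g)-\tilde s(\omega)|\le Ce$ for every $\omega$ in the cell and every $\omega$-response $g$. The function $W$ is convex and has subgradient $ns(g)$ at $\omega$ whenever $g$ maximizes $U_\omega$. Hence $|W-\tilde W|\le Cnew$ on the cell.

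By part (i), $|s(G(\omega))-s(g^*)|\le C\rho$. Since $\nabla\chi(s(g^*))=\omega^*$, the gradient of $s\mapsto\chi(s)-\omega's$ is $O(\rho)$ between $s(G(\omega))$ and $\tilde s(\omega)$. Equation (3.1) and part (iii) now give

$$
|\Pi-\tilde\Pi|\le C(\ell^2/n+ne\rho)\le C\Delta,\qquad\Delta:=\frac{\ell\,m^{3/2}}{n\sqrt R},
$$

where we used $m\ge R\ge\ell$. Also $\Delta\ge\ell\rho\ge\ell^2/n$.

The derivatives of $\tilde\Pi$ of order $k+1$ are $O(n)$. Its Taylor polynomial of degree $k$ therefore has error at most $Cn(\rho/R)^{k+1}\le C\rho\le C\Delta$. Interpolation reproduces this polynomial and magnifies uniform errors by a factor that depends only on $(k,r)$. So the interpolant is within $C\Delta$ of $\Pi$ throughout the cell.

*Step 2: the new cube.* Step 1 implies $\Pi(\hat\omega)\ge\Pi(\omega^*)-C\Delta$. By Proposition 4.1(i), $|s(G(\omega^*))-s(g^*)|\le C\ell/n$. Apply (3.1) at $\omega^*$, where the bracket has zero gradient at $s(g^*)$. With part (iii), this gives $\Pi(\omega^*)\ge U(g^*)-C\ell^2/n$. Thus $G(\hat\omega)$ loses at most $C\Delta$, and Proposition 4.2 yields

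$$
d(G(\hat\omega),g^*)\le C\ell+C(n\Delta/\theta)^{2/3}=C\ell+Cm(\ell R^{-1/4})^{2/3}=o(m),
$$

uniformly over rounds. The new center is therefore within $o(\rho)$ of $\omega^*$. This completes the induction.

The grid in Step 4 of the algorithm contains a point $\omega$ within $1/n$ of $\omega^*$. For it, $d(G(\omega),g^*)\le C\ell$ by Proposition 4.1(i). Lemma 3.2, with $C_1$ equal to this constant, puts $g^*$ on the list.

*Step 3: cost.* There are $O(\log n)$ rounds with $O(R^r)$ evaluations of $\Pi$ each. An evaluation costs $O(n^2\log n)$.

Consider the statement that a polynomial of fixed degree in $r$ variables exceeds a given level somewhere in a given box. By the Tarski–Seidenberg theorem (Basu, Pollack, and Roy, 2006), it is equivalent to a fixed Boolean combination of polynomial inequalities in the coefficients, the level, and the corners. It can thus be tested in $O(1)$ operations. Outputs of (3.2) can differ only where $|\epsilon_j|\le C$, so the values of $\Pi$ differ by $O(n)$. Bisection, first on the level and then on the box, therefore maximizes each interpolant to within $1/n$ in $O(\log n)$ tests.

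The last step of the algorithm costs $R^rn^{2+\gamma+o(1)}$. Since $(r+1)\gamma<\eta$, the total is $O(n^{2+\eta})$. If the types are given, we skip Lemma 3.1 and take $B=0$. Evaluating $z$, $U$, or (3.2) then costs $O(n)$, which gives the second bound. ∎

### A.2 Proofs in Section 4

The next lemma compares the marginal utilities at a local optimum with independent variables. Counting local optima by integrating over their margins is familiar from spin glasses (Tanaka and Edwards, 1980).

**Lemma A.2.** *Fix $\omega\in\Omega$, and let $z(g)=h(g)-\epsilon$ be the marginal utilities of either $U$ or $U_\omega$. Let $\mathcal G$ be a deterministic set of portfolios on which $|h(g)-u-b\omega-Bg|\le C/n$. For every Borel set $E\subseteq\mathbb R^n$,*

$$
\mathbb E\,\#\{g\in\mathcal G:\ g\text{ is locally optimal},\ y(\omega)-z(g)\in E\}\le C\Pr(\epsilon\in E)^{1/2}.
$$

*In particular, the expected number of local optima of $U$ is at most $Cn^r$.*

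*Proof.* Write $y=y(\omega)$ and $p=p(\omega)$. For each fixed $g$, make the translation $\tilde\epsilon=y-h(g)+\epsilon$. Local optimality becomes $g=1\{\tilde\epsilon\le y\}$, and these orthants are disjoint as $g$ varies. The expected count therefore equals

$$
\mathbb E\big[1\{\tilde\epsilon\in E\}\,\mathcal L\big],\qquad\mathcal L=1\{g\in\mathcal G\}\prod_j\frac{f(\tilde\epsilon_j+e_j)}{f(\tilde\epsilon_j)}.
$$

In this expression the $\tilde\epsilon_j$ are i.i.d. with density $f$, $g=1\{\tilde\epsilon\le y\}$, and $e=h(g)-y$. By the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E\mathcal L^2\le C$.

Let $x=g-p$ and $\xi_j=(\log f)'(\tilde\epsilon_j)$. On $\mathcal G$, (4.1) gives $e=Bx+O(1/n)$. By Assumption 2,

$$
2\log\mathcal L\le2\xi'Bx+2Lx'B^2x+\frac Cn\sum_j|\xi_j|+C. \tag{A.1}
$$

The diagonal entries of $B$ and $B^2$ are $O(1/n)$, so we may delete them in (A.1) after increasing $C$. Hoeffding's lemma gives $\mathbb Ee^{tx_j}\le e^{t^2/2}$. Integrating $f(v+t)\ge f(v)\exp(t(\log f)'(v)-Lt^2/2)$ over $v$ gives $\mathbb Ee^{t\xi_j}\le e^{Lt^2/2}$.

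We use the following bound, from the proof of the Hanson–Wright inequality in Rudelson and Vershynin (2013). Let $(X_j,Y_j)$ be independent pairs whose coordinates have moment generating functions at most $e^{t^2/2}$. If $M$ has zero diagonal and $\|M\|\le1/8$, then

$$
\mathbb E\exp(X'MY)\le\exp(16\|M\|_F^2). \tag{A.2}
$$

To verify it, write $X'MY$ as the average of $4X_J'M_{J,J^c}Y_{J^c}$ over all subsets $J$, and apply Jensen's inequality. The vectors $X_J$ and $Y_{J^c}$ are independent, and replacing them in turn by standard normal vectors can only increase the expectation. The result is $\prod_i(1-16\mu_i^2)^{-1/2}\le\exp(16\|M\|_F^2)$, where $\mu_i$ are the singular values of $M_{J,J^c}$.

Apply Hölder's inequality with exponent 3 to the three random terms in (A.1). Our choice of $\delta$ makes (A.2) applicable to the first two, and $\|B\|_F\le2K$. By Jensen's inequality, the third is controlled by $\mathbb Ee^{C|\xi_1|}<\infty$. Hence $\mathbb E\mathcal L^2\le C$.

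For the last assertion, group portfolios by the point nearest to $\nabla\chi(s(g))$ in a grid of mesh $1/n$. There are $O(n^r)$ groups. By (4.2), the bound applies to each of them with $E=\mathbb R^n$. ∎

**Proof of Proposition 4.1.**

*Step 1: smoothness.* The coordinates of $y(\omega)$ are bounded on $\Omega$. Let $D=\operatorname{diag}(f(y_j(\omega)))$. If $v=a+BDv$, then $\|v\|\le2\|a\|\le2\sqrt n|a|$, and so

$$
|v|\le|a|+2KLn^{-1/2}\|v\|\le C|a|.
$$

Thus $(I-BD)^{-1}$ is bounded in the sup norm, as is $B$. Differentiating (4.1) expresses $(I-BD)$ times any derivative of $y$ through $b$, $B$, derivatives of $F$, and lower derivatives of $y$. By induction, the derivatives of $y$ of each order are bounded in the sup norm. The same follows for $\bar s$.

*Step 2: an event for independent shocks.* Consider the $O(n^2)$ bounded weight vectors $a$ whose $j$th entry is $1$, $b_{ji}$, $nB_{kj}$, or $n^2B_{kj}B_{lj}$. Consider also the threshold vectors $y(\omega)+t\mathbf 1$, with $\omega\in\Omega$ and $|t|\le n$. Call $\tilde\epsilon\in\mathbb R^n$ *typical* if, for all these weights and all pairs $v,\tilde v$ of these thresholds,

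$$
\Big|\sum_ja_j\big[1\{\tilde\epsilon_j\le v_j\}-1\{\tilde\epsilon_j\le\tilde v_j\}-F(v_j)+F(\tilde v_j)\big]\Big|\le C\big(\sqrt{\ell n|v-\tilde v|}+\ell\big). \tag{A.3}
$$

An i.i.d. sample from $f$ is typical with overwhelming probability. Indeed, the sum has variance $O(n|v-\tilde v|)$, so Bernstein's inequality gives (A.3) for $(\omega,t)$ on a grid of mesh $1/n$, which we extend to $|t|\le n+1$. Leaving the grid moves each threshold by $O(1/n)$. The case of unit weights shows that this changes only $O(\ell)$ indicators.

For each $\omega_0$ in a grid of mesh $1/n$ in $\Omega$, let $g_0$ maximize $U_{\omega_0}$, and let $z_0$ be its vector of marginal utilities under $U_{\omega_0}$. Put $\tilde\epsilon=y(\omega_0)-z_0$, so that $g_0=1\{\tilde\epsilon\le y(\omega_0)\}$. By Lemma A.2, all these vectors $\tilde\epsilon$ are typical with overwhelming probability. The rest of the proof is deterministic.

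*Step 3: alternatives near their thresholds.* Fix a grid point $\omega_0$ and any $\omega\in\Omega$. Let $S_t=\{j:|y_j(\omega)-\tilde\epsilon_j|\le t\}$, and let $P_t$ be the coordinate projection on $S_t$. For a sufficiently large constant $C_4$ and $C_4\ell/n\le t<n$, we claim that

$$
\#S_t\le3Lnt,\qquad\|P_tBP_t\|\le3\delta Lt. \tag{A.4}
$$

The first bound follows from (A.3), which extends to closed intervals by taking limits. For the second, let $Q$ be diagonal with entries $F(y_j(\omega)+t)-F(y_j(\omega)-t)\le2Lt$. By (A.3), every entry of $B(P_t-Q)B$ is at most $\delta^2Lt/n$ in absolute value. Consequently,

$$
\|BP_t\|^2=\|BP_tB\|\le3\delta^2Lt,
$$

$$
\|P_tBP_t\|^2\le\|P_tBQBP_t\|+\#S_t\cdot\delta^2Lt/n\le2Lt\|BP_t\|^2+3\delta^2L^2t^2\le9\delta^2L^2t^2.
$$

*Step 4: contraction.* Let $g^\circ=1\{\tilde\epsilon\le y(\omega)\}$. By (4.1) and the definition of $\tilde\epsilon$, every portfolio $g$ satisfies

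$$
u+b\omega+Bg-\epsilon=y(\omega)-\tilde\epsilon+B(g-g^\circ)+B\big[g^\circ-g_0-p(\omega)+p(\omega_0)\big]+O(1/n).
$$

By (A.3), the last two terms and any perturbation $\nu^i$ together have sup norm at most

$$
\bar\nu=C\big(\sqrt{\ell n|\omega-\omega_0|}+\ell\big)/n.
$$

We take the constant here to be at least $C_4$. Let $g^0,\dots,g^I$ define an $\omega$-response, and put $x^i=g^i-g^\circ$. Then

$$
x_j^{i+1}\ne0\quad\Longrightarrow\quad|y_j(\omega)-\tilde\epsilon_j|\le|(Bx^i)_j|+\bar\nu. \tag{A.5}
$$

Set $\Lambda=4K+2$ and $\alpha=1/(24L)$, so that $\delta=\alpha/(6L\Lambda)$. Say that $x\in\{-1,0,1\}^n$ is *$t$-small* if it has at most $nt$ nonzero entries, all in $S_{\Lambda t}$. By (A.5), $x^1$ is 1-small.

Suppose that $x^i$ is $t$-small with $\bar\nu/\alpha\le t\le1$. Since $|Bx^i|\le2Kt$, the support of $x^{i+1}$ lies in $S_{\Lambda t/2}$. Each index in this support either belongs to $S_{2\alpha t}$ or has $|(Bx^i)_j|\ge\alpha t$. By (A.4), the number of such indices is at most

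$$
6L\alpha nt+\frac{(3\delta L\Lambda t)^2\,nt}{(\alpha t)^2}=\frac{nt}2.
$$

So $x^{i+1}$ is $(t/2)$-small. By induction, $x^i$ is $\max(2^{1-i},\bar\nu/\alpha)$-small. Both $g^{I-1}$ and $g^I$ are therefore within distance $Cn\bar\nu$ of $g^\circ$.

*Step 5: conclusion.* Step 1, (A.3), and (A.4) give

$$
d(g^\circ,g_0)\le C(n|\omega-\omega_0|+\ell),\qquad|s(g^\circ)-s(g_0)-\bar s(\omega)+\bar s(\omega_0)|\le C\bar\nu.
$$

By Step 4, the same bounds hold with any $\omega$-response in place of $g^\circ$. Choose $\omega_0$ within $1/n$ of $\tilde\omega$, and apply the bounds to both $\omega$ and $\tilde\omega$. This proves (i) and (ii).

For (iii), choose $\omega_0$ within $1/n$ of $\omega$, and let $\tilde g$ maximize $U_\omega$. The portfolios $\tilde g$, $g=g^I$, and $g^{I-1}$ are within $C\ell$ of one another. We have

$$
U_\omega(\tilde g)-U_\omega(g)=(\tilde g-g)'(u+b\omega+Bg-\epsilon)+\tfrac12(\tilde g-g)'B(\tilde g-g).
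$$

The portfolio $g$ is the sign pattern of a vector within $C\ell/n$ of $u+b\omega+Bg-\epsilon$. Each of the $O(\ell)$ nonzero terms of the inner product is thus at most $C\ell/n$. The quadratic term is $O(\ell^2/n)$. ∎

**Proof of Proposition 4.2.** We move the shocks slightly in favor of the optimal portfolio, and show that the move barely changes probabilities. Perturbations of this kind are used to prove lower bounds on fluctuations; see Chatterjee (2019).

Let $H\ge1$ bound all $|h_j(g)|$. For a fixed $g$, define the margins $\sigma_j=(2g_j-1)(h_j(g)-\epsilon_j)$. They are independent. Their densities $q_j$ are bounded above and away from zero on $[0,6H]$, and $(\log q_j)'$ is bounded there. The portfolio $g$ is locally optimal when $\sigma\ge0$. Let $O_g\subseteq[0,\infty)^n$ be the set of margins for which $g$ is globally optimal. If $\tilde g$ differs from $g$ on $D$, then

$$
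U(g)-U(\tilde g)=\sum_{j\in D}\sigma_j+\text{a constant that depends on }(g,\tilde g). \tag{A.6}
$$

Hence raising margins preserves membership in $O_g$.

For $t\ge0$, define

$$
\tau(t)=\min\big\{t,\ \sqrt{t/n},\ (6H-t)_+/\sqrt n\big\}.
$$

Then $|\tau'|\le1$, $\tau(t)=\sqrt{t/n}$ on $[1/n,3H]$, and $\int(\tau'^2+\tau^2)\le C(\log n)/n$. Let $\mathcal T$ map each $\sigma_j$ to $\sigma_j+\theta\tau(\sigma_j)$. This is a bi-Lipschitz bijection of $[0,\infty)^n$. For a Borel subset $E$ of this orthant,

$$
\Pr(\sigma\in\mathcal TE)=\mathbb E[1\{\sigma\in E\}\mathcal J(\sigma)],\qquad\mathcal J(\sigma)=\prod_j(1+\theta\tau'(\sigma_j))\frac{q_j(\sigma_j+\theta\tau(\sigma_j))}{q_j(\sigma_j)}.
$$

A Taylor expansion gives $\log\mathcal J\ge\theta\sum_jX_j-C\theta^2\sum_jY_j$, where $X_j=(\tau q_j)'/q_j$ and $Y_j=\tau'^2+\tau^2$, both evaluated at $\sigma_j$.

Conditional on $\sigma\ge0$, the margins remain independent and have bounded densities. Each $X_j$ has conditional mean zero because $\tau(0)=\tau(6H)=0$. Moreover, $X_j^2\le CY_j\le C$, and the conditional mean of $\sum_jY_j$ is $O(\log n)$. Bernstein's inequality yields

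$$
\Pr(\log\mathcal J<-C\theta\ell\mid\sigma\ge0)\le Ce^{-c\ell}. \tag{A.7}
$$

Let $E_g$ consist of those $\sigma\in O_g$ for which $\log\mathcal J\ge-C\theta\ell$ and $\#\{j:\sigma_j\le t\}\le C_2nt$ for all $t\ge\ell/n$. Lemma A.2 gives $\sum_g\Pr(\sigma\ge0)\le Cn^r$, where $\sigma$ always denotes the margins of the portfolio being summed over. Together with (A.7) and Lemma A.1, this implies $\sum_g\Pr(\sigma\in E_g)\ge1-Ce^{-c\ell}$. Therefore

$$
\sum_g\Pr(\sigma\in\mathcal TE_g)\ge e^{-C\theta\ell}(1-Ce^{-c\ell}).
$$

These events are disjoint up to null sets, because $\mathcal TE_g\subseteq O_g$. It remains to prove the stated inequality on each of them.

Suppose that $\sigma=\mathcal T\sigma^0$ with $\sigma^0\in E_g$, so that $g=g^*$. Let $\tilde g$ differ from $g$ on a set $D$ of size $d\ge2C_2\ell$. Restoring a choice with $\sigma_j^0>3H$ to its value in $g$ raises utility by at least $\sigma_j-2H\ge1$. After restoring all such choices, apply (A.6) and $\sigma^0\in O_g$. This gives

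$$
U(g)-U(\tilde g)\ge\#\{j\in D:\sigma^0_j>3H\}+\theta\sum_{j\in D:\ \sigma_j^0\le3H}\tau(\sigma_j^0).
$$

At least $d/2$ members of $D$ have $\sigma_j^0>d/(2C_2n)$. Each contributes at least $c\theta\sqrt d/n$. ∎

### A.3 Proofs in Section 5

**Proof of Theorem 5.1.** The letters $r$, $k$, $y$, $p$, $D$, $H$, $M$, $N$, and $Q$ are defined afresh in this proof.

We use Theorem 1.5 of Karthik, Marx, Pilipczuk, and Souza (2024), which strengthens a result of Marx (2010). There is $c_*>0$ with the following property for every sufficiently large even $v$. Consider binary constraint satisfaction problems with alphabet size $D$ on 3-regular bipartite graphs with $v$ vertices. An algorithm that decides them in time $O(D^{c_*v/\log v})$ refutes the Exponential Time Hypothesis. Their reduction is deterministic, so a randomized algorithm refutes the randomized hypothesis. We fix $v$ and take $D$ large.

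*Step 1: shaping the distribution of costs.* Give each alternative a cost $o+\epsilon$, where the offset $o$ has a distribution of our choice. Let $\Gamma(y)=\mathbb E(y-o-\epsilon)_+$. For each density in the theorem we find an integer $k$, constants $\alpha_0,\alpha_1$, and $\lambda>0$ with the following property. If $\psi\ge0$ is supported in $(-1/4,1/4)$ and has sufficiently small $C^{k+2}$ norm, then some offset distribution on a fixed bounded interval gives

$$
\Gamma(y)\le\alpha_0+\alpha_1y+\tfrac\lambda2y^2+\psi(y)\ \text{ for all }y,\quad\text{with equality for }|y|\le\tfrac12. \tag{A.8}
$$

For the Laplace density $e^{-|x|}/2$, take $k=2$. Begin with offsets that have density $1/4$ on $[-1,1]$ and mass $1/4$ at each endpoint. The cost density $\Gamma''$ is $1/4$ on $[-1,1]$ and smaller elsewhere. Since $f-f''$ is a unit mass at zero, adding $\psi''-\psi''''$ to the offset density adds exactly $\psi$ to $\Gamma$. This proves (A.8).

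For the second assertion, take $k=m+2$ and $f=(f_1+f_2)/2$. Here $f_2$ is the density of a sum of $k$ independent uniforms on $[0,1]$. To obtain $f_1$, convolve the density proportional to $\exp(-(|x|-k-3)_+)$ with the standard smooth bump on $[-1,1]$. Then $f$ is positive and $C^m$, and $(\log f)''$ is bounded.

Begin with offsets uniform on $[-k-1,1]$. The cost density is a constant $\lambda$ on $[-1,1]$ and is strictly smaller elsewhere. Adding $2\psi^{(k+2)}$ to the offset density changes $\Gamma$ by

$$
\sum_{i=0}^k(-1)^i\binom ki\psi(y-i)+(\psi*f_1^{(k)})(y).
$$

For $|y|\le3/2$, this equals $\psi(y)-k\psi(y-1)$. For $|y|>3/2$, it is $O(\sup\psi)$, while the original $\Gamma$ lies a fixed distance below the quadratic. So (A.8) holds again.

*Step 2: encoding the constraints.* Let $r$ be the smallest power of 4 that is at least $3v/2$. Pad the instance so that it has $r$ variables $x_a\in\{0,\dots,D-1\}$ and $r$ constraints. Write constraint $i$, on variables $a$ and $\tilde a$, as

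$$
(Qx)_i=x_a+Dx_{\tilde a}\in E_i\subseteq\{0,\dots,D^2-1\}.
$$

Let $H$ be an $r\times r$ Hadamard matrix, and put $M=(H+D^{-3}Q)/\sqrt r$. For large $D$, all entries of $M$ and $M'M-I$ are at most $2/\sqrt r$ in absolute value. For $1\le i\le r$, define the lists

$$
\mathcal P_i=D^{-2}\{0,\dots,D-1\},\qquad\mathcal P_{r+i}=\Big\{\frac{t+D^{-3}e}{D^2\sqrt r}:\ t\in\mathbb Z,\ |t|<rD,\ e\in E_i\Big\}.
$$

Split a vector $p\in\prod_{a\le2r}\mathcal P_a$ into halves $p^1,p^2$. Comparing integer and fractional parts shows that the solutions of $p^2=Mp^1$ correspond exactly to the satisfying assignments $x=D^2p^1$. All list points, and all coordinates of $Mp^1$, are multiples of $D^{-5}/\sqrt r$.

Set $\beta=D^{-7}$, $\kappa=\beta^{k+3}$, and

$$
\psi_a(y)=\kappa\sum_{t\in\mathcal P_a}\big(1-(y-t)^2/\beta^2\big)_+^{k+3}.
$$

For large $D$, these bumps are disjoint and lie in $(-1/4,1/4)$, and $\psi_a$ has $C^{k+2}$ norm $O(\beta)$. Let $\Gamma_a$ be the corresponding function in (A.8).

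*Step 3: the choice problem.* Take $2r$ groups of $N=(D/\kappa)^3$ alternatives, so that $n=2rN$. The offsets in group $a$ are the $i/N$ quantiles of the distribution behind $\Gamma_a$, rounded to multiples of $1/N$. Write $c_j=o_j+\epsilon_j$. Define $y_a(g)$ so that the share of group $a$ chosen is $\alpha_1+\lambda y_a(g)$, and let

$$
U(g)=-\sum_jg_jc_j+\frac{N\lambda}2\big(\|y(g)\|^2-\|My^1(g)-y^2(g)\|^2\big).
$$

The quadratic form in parentheses has entries at most $2/\sqrt r$. Up to an additive constant, $U$ therefore satisfies Assumption 1 with $\varphi=0$, $2r$ types, and $K=C\sqrt r$, where $C$ depends only on $f$.

With probability tending to one, uniformly over groups and bounded $y$,

$$
\frac1N\sum_{j\in a}1\{c_j\le y\}=\Gamma_a'(y)+o(\kappa),\qquad\frac1N\sum_{j\in a}(y-c_j)_+=\Gamma_a(y)+o(\kappa).
$$

The first statement follows from Hoeffding's inequality on a grid, since $N^{-1/3}=o(\kappa)$. The second follows from Chebyshev's inequality at $y=0$ and integration of the first.

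Now use $-g_jc_j\le(y_a-c_j)_+-y_ag_j$ with $y_a=y_a(g)$. By (A.8), every portfolio satisfies

$$
\frac{U(g)}N-2r\alpha_0\le\sum_a\psi_a(y_a)-\frac\lambda2\|My^1-y^2\|^2+o(\kappa). \tag{A.9}
$$

*Step 4: decoding.* Suppose that the instance is satisfiable, and let $p$ correspond to a solution. In each group $a$, choose the alternatives with $c_j\le p_a$. Since $\psi_a'(p_a)=0$, this portfolio has $y=p+o(\kappa)$. The left side of (A.9) is then $2r\kappa+o(\kappa)$.

Each $\psi_a$ is at most $\kappa$. At $g^*$, (A.9) thus forces $\psi_a(y_a)>0$ for all $a$, and $\|My^1-y^2\|=o(\beta)$. Hence $y(g^*)$ is within $\beta$ of a list vector $\tilde p$ with $M\tilde p^1-\tilde p^2=O(\beta)$. The coordinates of this difference are multiples of $D^{-5}/\sqrt r$, so they vanish. Rounding $D^2y^1(g^*)$ gives a satisfying assignment.

We can therefore decide the instance by drawing the shocks, running the supposed algorithm, and checking the rounded assignment. The construction takes time polynomial in $n$, with an exponent independent of $v$. Also $n=O(D^{C})$, with $C$ depending only on $f$. Given a large $K$, choose an even $v$ of order $K^2$ for which the constructed problem satisfies Assumption 1. For small $c$, a running time of $O(n^{cK^2/\log K})$ is then $O(D^{c_*v/\log v})$, contrary to the hypothesis. ∎
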